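# Polynomial-Time Demixing of Distributions via Randomized Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demixing is the task of recovering $K$ unknown distributions from samples of unknown mixtures of them. It underlies multiclass learning with noisy or partial labels, as well as topic modelling. On general sample spaces, the known consistent estimators have neither an efficient implementation nor a rate, and they require each component to have an anchor region, at least in a limiting sense. Weaker "scattering" conditions also identify the model, but through optimization problems that are not known to be tractable. We address both difficulties with one algorithm. The departure from the anchor assumption is measured by a radius $r\in[0,1)$, where $r=0$ is joint irreducibility. For $r\le 1/2$ the algorithm solves $\mathrm{poly}(K)\,e^{O(Kr^2)}$ convex programs. It is consistent without smoothness assumptions, and it converges at rate $n^{-1/2}$ under a margin condition. The running time is polynomial when $r^2=O(\log K/K)$, which includes models with no approximate anchors. We prove that the exponent $Kr^2$ is optimal for methods that access the data by linear optimization over valid signed mixtures.

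## 1 Introduction

In a mutual contamination model, one observes samples from several sources. Each source is an unknown convex combination of the same $K$ unknown base distributions, and demixing asks for the base distributions and the mixing weights. With noisy labels, the sources are the groups of examples that share an observed label. With partial labels, they are the groups that share a set of candidate labels. In a topic model, they are the documents (Blanchard & Scott, 2014; Katz-Samuels et al., 2019).

The problem is not identifiable without an assumption on the base distributions. Katz-Samuels et al. (2019) show that *joint irreducibility* suffices, and they construct consistent estimators. Those estimators take infima over VC classes, and their guarantees for demixing are asymptotic. As far as we know, it has remained open whether demixing on a general sample space can be done with a convergence rate and in time polynomial in $K$ and the dimension.

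Joint irreducibility is also a strong assumption, since every class must have points whose posterior probability is arbitrarily close to one. Much weaker *scattering* conditions still give identifiability (Huang et al., 2014, 2016; Lin et al., 2015; Li et al., 2021). The associated estimators optimize a volume or enumerate the facets of a polytope, and have no polynomial-time guarantee even for exact data on a finite space.

We give a polynomial-time demixing algorithm with a finite-sample guarantee. It applies under joint irreducibility and over a wide range of scattering conditions. The algorithm repeatedly extrapolates from the observed sources in a random direction, going as far as it can while the signed mixture remains a distribution. The law of the direction is adapted to the points found so far. We also determine how far such a method can go: polynomially many extrapolations suffice if and only if $r^2=O(\log K/K)$.

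Section 2 fixes notation, and Section 3 states our condition. Section 4 shows how to extrapolate from samples. Section 5 presents the algorithm. Section 6 gives the convergence rates, a consequence for nonnegative matrix factorization, and the lower bound. Section 7 discusses other methods, and Section 8 concludes. Complete proofs are in the supplementary material.

## 2 Problem Setup and Notations

Let $K\ge2$, and let $P_1,\dots,P_K$ be distributions on a compact metric space $\mathcal X$. We receive $n$ independent samples from each of
$$F_j=\sum_{i=1}^K\Pi_{ji}P_i,\qquad j=1,\dots,K .$$
The unknown matrix $\Pi$ is row-stochastic, and its least singular value is at least a known $\sigma\in(0,1]$. We want to estimate $\Pi$ and the $P_i$, up to a relabelling of the $P_i$. Appendix G reduces the case of more than $K$ sources to this one.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball in $\mathbb R^K$. The probability simplex is $\Delta$, its vertices are $e_1,\dots,e_K$, and its centre is $u=\mathbf 1/K$. For a measure $P$, let $P(h)=\int h\,dP$.

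For $\lambda,\alpha\in\mathbb R^K$, put $F_\lambda=\sum_j\lambda_jF_j$ and $P_\alpha=\sum_i\alpha_iP_i$. Then
$$F_\lambda=P_\alpha\quad\text{and}\quad\mathbf 1^\top\lambda=\mathbf 1^\top\alpha\qquad\text{for }\alpha=\Pi^\top\lambda .$$
We call $\lambda$ the *observed* coordinates and $\alpha$ the *hidden* coordinates. Demixing amounts to finding the vectors $\lambda^{(i)}=\Pi^{-\top}e_i$. They are the rows of $\Pi^{-1}$, and they satisfy $F_{\lambda^{(i)}}=P_i$ and $\|\lambda^{(i)}\|\le1/\sigma$.

Running times count real arithmetic operations, Gaussian draws, kernel evaluations and calls to a convex solver.

## 3 Valid Mixtures and a Weak Irreducibility Condition

Define the set of valid coefficient vectors, and a family of comparison bodies, by
$$\mathcal V=\{\alpha: P_\alpha\text{ is a probability distribution}\},\qquad \mathcal S_r=\operatorname{conv}(\Delta\cup r\mathbb B).$$
We always have $\Delta\subseteq\mathcal V$.

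**Definition 1.** For $r\in[0,1)$, the distributions $P_1,\dots,P_K$ are *$r$-irreducible* if $\mathcal V\subseteq\mathcal S_r$.

The case $r=0$ says that $\mathcal V=\Delta$, which is joint irreducibility. For larger $r$, the set $\mathcal V$ may have infinitely many spurious extreme points besides the $e_i$.

The condition follows from the quantitative scattering condition of Lin et al. (2015) and Barbarino et al. (2025), applied to densities. Let $f_i=dP_i/dP_u$. We say that the base distributions are *$p$-scattered* if the closed convex cone generated by the essential range of $(f_1,\dots,f_K)$ contains
$$\mathcal C_p=\{z\ge0:\ \mathbf 1^\top z\ge p\|z\|\}.$$
Here $p=1$ corresponds to anchors, and $p=\sqrt{K-1}$ is the cone used in the classical "sufficiently scattered" condition.

**Proposition 2.** *If the base distributions are $p$-scattered with $1\le p<\sqrt{K-1}$, then they are $r$-irreducible with $r=(K-p^2)^{-1/2}$.*

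**Example.** Let $\mathcal X$ consist of the $s$-element subsets of $\{1,\dots,K\}$, where $2\le s<K/2$. Let $P_i$ be uniform on the subsets that contain $i$. Under equal priors no posterior probability exceeds $1/s$, so there are not even approximate anchors.

The indicator vectors of the subsets generate the cone $\{z:0\le z_i\le\mathbf 1^\top z/s\}$. By duality, $\mathcal V$ is the convex hull of the points $e_i$ and $(\mathbf 1-se_i)/(K-s)$. Definition 1 therefore holds with
$$r^2=\frac{K-1+(s-1)^2}{(K-s)^2},$$
which is $O(\log K/K)$ for $s\le\sqrt{K\log K}$.

## 4 Extrapolation from Samples

The algorithm uses the data only through the following operation.

**Definition 3.** A *$\xi$-accurate extrapolation oracle* maps each $g\in\mathbb R^K$ to a vector $\lambda$ such that
$$\operatorname{dist}(\Pi^\top\lambda,\mathcal S_r)\le\xi\qquad\text{and}\qquad\langle g,\lambda\rangle\ge\max_i\langle g,\lambda^{(i)}\rangle .$$

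Maximizing $\langle g,\lambda\rangle$ subject to $F_\lambda$ being a distribution gives a $0$-accurate oracle. To test this constraint from samples, we use the kernel distance to the set of distributions, which Ramaswamy et al. (2016) introduced for estimating a single mixture proportion.

Let $k$ be a continuous universal kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The embedding $\phi(P)=\int k(x,\cdot)\,dP(x)$ is injective on finite signed measures. For $\mathbf 1^\top\alpha=1$, define
$$d(\alpha)=\min_Q\|\phi(P_\alpha)-\phi(Q)\|_{\mathcal H},$$
where $Q$ ranges over probability distributions on $\mathcal X$. The statistical difficulty of the problem is described by the modulus
$$\psi(t)=\sup\{\operatorname{dist}(\alpha,\mathcal S_r):\ \mathbf 1^\top\alpha=1,\ d(\alpha)\le t\}.$$

**Proposition 4.** *Under $r$-irreducibility, $\psi(t)\to0$ as $t\to0$.*

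The modulus is linear when irreducibility is witnessed by functions of non-negligible mean.

**Definition 5.** The base distributions are *$r$-irreducible with margin $\gamma>0$* if there is a family $\mathcal W$ of nonnegative functions in the unit ball of $\mathcal H$ such that:

1. $P_u(h)\ge\gamma$ for every $h\in\mathcal W$;
2. every $\alpha$ with $\mathbf 1^\top\alpha=1$ and $\inf_{h\in\mathcal W}P_\alpha(h)\ge0$ lies in $\mathcal S_r$.

**Proposition 6.** *Under $r$-irreducibility with margin $\gamma$, we have $\psi(t)\le t/\gamma$.*

A positive margin is automatic in two common cases.

- Suppose that $\mathcal X$ is a subset of Euclidean space and that $\operatorname{supp}P_i\not\subseteq\bigcup_{j\ne i}\operatorname{supp}P_j$ for every $i$. Take a Matérn kernel, so that $\mathcal H$ contains the restrictions of all smooth functions. One bump function per class, vanishing on the other supports, gives a margin with $r=0$.
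- Suppose that $\mathcal X$ is finite and $k(x,y)=1\{x=y\}$. Indicators of points show that every $r$-irreducible family has a margin equal to the least positive mass of $P_u$.

Let $\hat F_j$ be the empirical distribution of source $j$, and let $x_1,\dots,x_{Kn}$ be the pooled sample. For $\delta\in(0,1)$, set
$$\varepsilon_n=\frac{\sqrt K}{\sigma\sqrt n}\Big(1+\sqrt{2\log(3K/\delta)}\Big).$$
Given $g$, we solve the following second-order cone program over $\lambda\in\mathbb R^K$ and probability vectors $v\in\mathbb R^{Kn}$:
$$
\begin{aligned}
\text{maximize}\quad&\langle g,\lambda\rangle\\
\text{subject to}\quad&\mathbf 1^\top\lambda=1,\qquad\|\lambda\|\le2/\sigma,\\
&\Big\|\sum_j\lambda_j\phi(\hat F_j)-\sum_av_a\,k(x_a,\cdot)\Big\|_{\mathcal H}\le3\varepsilon_n .
\end{aligned}\tag{1}
$$
The data enter only through the Gram matrix.

**Lemma 7.** *Let $n\ge(8/\sigma)\log(3K/\delta)$. With probability at least $1-\delta$, program (1) is a $\psi(5\varepsilon_n)$-accurate extrapolation oracle, simultaneously for all $g$. It is enough to solve (1) to inverse-polynomial accuracy.*

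## 5 The Randomized Extrapolation Algorithm

In hidden coordinates, the base distributions are the longest vectors in $\mathcal V$. Two things stand in the way of using this fact. Hidden lengths cannot be observed, and maximizing a length is not a convex problem.

Algorithm 1 keeps a list $S$ of oracle answers and a matrix $M$ whose ellipsoid nearly encloses $S$. The ellipsoid serves as a provisional geometry in which to draw the next direction. The parameters are
$$\kappa=\frac{(1-r)^2}{150},\qquad\eta=\frac{\kappa^2}{14K},\qquad w^2=\max\{2\log(8K),\,4Kr^2\},$$
$$U=\frac{6K}{\eta^2}\log\frac2\sigma,\qquad p_0=\frac12\exp\Big(-\frac{45w^2}{(1-r)^2}\Big),\qquad N=\Big\lceil\frac{8\,(U+K+\log(1/\delta))}{p_0}\Big\rceil .$$

> **Algorithm 1** (Demixing by randomized extrapolation)
>
> **Input:** an extrapolation oracle $\mathcal O$, and $K,r,\sigma,\delta$.
>
> 1. Set $S=\{e_1,\dots,e_K\}$ and $M=I$, in observed coordinates.
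> 2. Repeat for $N$ rounds:
>    - Draw $g\sim\mathcal N(0,M^{-1})$ and add $\mathcal O(g)$ to $S$.
>    - While some $\lambda\in S$ has $\lambda^\top M^{-1}\lambda>1+\eta$, update $M\leftarrow(M+\eta\lambda\lambda^\top)/(1+\eta/K)$.
> 3. Among the $\lambda\in S$ with $\lambda^\top M^{-1}\lambda\ge1-3\kappa$, greedily choose a maximal subset $R$ whose distinct members satisfy $(\lambda-\lambda')^\top M^{-1}(\lambda-\lambda')>1/4$.
> 4. **Output** $\mathcal O(M^{-1}\lambda)$ for each $\lambda\in R$.

We analyse the algorithm in hidden coordinates. Replace each point $\lambda$ by $\alpha=\Pi^\top\lambda$, each query $g$ by $c=\Pi^{-1}g$, and $M$ by $\Pi^\top M\Pi$. Steps 2–4 keep their form. Initially $S$ consists of the rows of $\Pi$, and $M=\Pi^\top\Pi$. The answer $\alpha$ to a query $c$ satisfies
$$\operatorname{dist}(\alpha,\mathcal S_r)\le\xi,\qquad\langle c,\alpha\rangle\ge\max_ic_i.\tag{2}$$

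For the rest of this section, assume that
$$\xi\le\xi_0:=\frac{(1-r)^5}{4\cdot10^6K^2},\qquad\text{and put}\qquad\zeta=\frac{12\sqrt K\,\xi}{1-r}.$$
These choices give $\xi\le\zeta$ and $\sqrt K\zeta\le\eta\le\kappa$.

A vertex $e_i$ is *found* if $S$ contains a point within distance $\zeta$ of it, and *missing* otherwise. A round is *productive* if it updates $M$ or finds a missing vertex. The algorithm never needs to know which vertices it has found.

**Lemma 8.** *At all times $\operatorname{tr}M\le K(1+\xi)^2$, and $M$ is updated at most $U$ times.*

**Lemma 9.** *Let $c\ne0$ and $\theta\in(0,1]$. If*
$$c_i-\max\Big\{\max_{j\ne i}c_j,\ r\|c\|\Big\}\ge\theta\|c\|,$$
*then the answer to the query $c$ is within $3\xi/\theta$ of $e_i$.*

The main step is that progress is always reasonably likely, however distorted the current ellipsoid may be.

**Lemma 10.** *If a vertex is missing at the start of a round, then the round is productive with conditional probability at least $p_0$.*

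*Proof (sketch).* If some vertex lies far outside the ellipsoid, a query tilted towards it returns a point outside the ellipsoid and forces an update. Otherwise all coordinates of the query have bounded variance. Each found vertex $e_j$ then uses up about one unit of the trace of $M$, through the entry $M_{jj}$. Since the trace is at most about $K$, some missing vertex has $M_{ii}\le2$. Shifting the Gaussian query along $e_i$ until Lemma 9 applies therefore costs only a factor $e^{-O(w^2/(1-r)^2)}$ in probability. ∎

**Theorem 11.** *Given a $\xi$-accurate oracle with $\xi\le\xi_0$, the following holds with probability at least $1-\delta$. Algorithm 1 makes $N+K$ queries and returns exactly $K$ vectors, which after relabelling satisfy*
$$\|\Pi^\top\hat\lambda_i-e_i\|\le\frac{8\xi}{1-r},\qquad i=1,\dots,K .$$
*For $r\le1/2$, the number of queries and the remaining work are at most $e^{O(Kr^2)}\,\mathrm{poly}(K,\log\frac1\sigma,\log\frac1\delta)$.*

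*Proof (sketch).* At most $U+K$ rounds are productive, so all vertices are found with high probability. Both $M$ and $M^{-1}$ then have trace at most about $K$, which forces $M\approx I$. Step 3 can thus measure hidden lengths, and it selects one point near each vertex. Step 4 sharpens these points through Lemma 9. ∎

The final error is $O(\xi)$ with no factor depending on $K$. In particular, errors do not accumulate from one component to the next.

## 6 Convergence Rates and Optimality

Let $\hat\Pi$ be the inverse of the matrix whose rows are $\hat\lambda_1,\dots,\hat\lambda_K$. Let $\hat P_i=\sum_av_a\delta_{x_a}$, where $v$ comes from the solution of (1) that produced $\hat\lambda_i$.

**Theorem 12.** *Let the base distributions be $r$-irreducible. Suppose that $n\ge(8/\sigma)\log(3K/\delta)$ and $\psi(5\varepsilon_n)\le\xi_0$, and put $\varepsilon=8\psi(5\varepsilon_n)/(1-r)$. Run Algorithm 1 with program (1) as its oracle. With probability at least $1-2\delta$, after relabelling, for all $i$ and $j$,*
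$$\|\hat\Pi_{j\cdot}-\Pi_{j\cdot}\|\le2\varepsilon,\qquad\|F_{\hat\lambda_i}-P_i\|_{\mathrm{TV}}\le\sqrt K\varepsilon,\qquad\|\phi(\hat P_i)-\phi(P_i)\|_{\mathcal H}\le\sqrt K\varepsilon+5\varepsilon_n .$$
*In particular, the estimator is consistent. With margin $\gamma$,*
$$\varepsilon\le\frac{40\sqrt K\,\big(1+\sqrt{2\log(3K/\delta)}\big)}{(1-r)\,\gamma\,\sigma\sqrt n}.$$

**Remark.** Let $r\le1/2$ and $r^2=O(\log K/K)$, and assume a margin $\gamma$. Then both the sample size and the running time are polynomial in $K$, $1/\sigma$, $1/\gamma$ and the inverse of the target error. The algorithm does not need to know $\gamma$ or $\psi$, and the dimension of $\mathcal X$ affects the rate only through them.

For label noise, the remaining permutation is determined if each row of $\Pi$ has its unique largest entry on the diagonal. For partial labels, it is determined if the known zero patterns of the columns of $\Pi$ are distinct.

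For exact data on a finite space, the oracle is a linear program. This gives an anchor-free guarantee for nonnegative matrix factorization.

**Corollary 13.** *Let $Y=WH$ be a rational matrix, where $W$ and $H$ are nonnegative, $H$ has $K$ rows and $W$ has rank $K$. Suppose that the cone generated by the columns of $H$ contains $\mathcal C_p$, with $p\ge1$. In each of the following cases, $W$ and $H$ can be recovered exactly, up to permutation, with high probability.*

*(a) The rows of $H$ sum to one and $p^2\le K-4$. The time is $e^{O(K/(K-p^2))}$ times a polynomial in the size of $Y$. It is polynomial whenever $p^2\le(1-\Omega(1/\log K))K$.*

*(b) The columns of $H$ sum to one and $p\le\sqrt K/4$. The time is polynomial.*

The dependence on $r$ in Theorem 11 is optimal up to the constant in the exponent.

**Theorem 14.** *Let $K^{-1/2}<r\le1/2$. There are $r$-irreducible distributions and a random $\Pi$ with least singular value $1/K$ for which the following holds. Consider any randomized algorithm whose only access to the sources is to submit $g$ and receive a maximizer of $\langle g,\lambda\rangle$ over $\{\lambda:F_\lambda\text{ is a distribution}\}$. If it outputs $\hat\lambda$ with $\min_i\|\Pi^\top\hat\lambda-e_i\|\le1/4$ with probability at least $1/2$, then it needs at least*
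$$\frac{e^{Kr^2/2}}{4K}-1$$
*queries.*

*Proof (sketch).* We make the valid set a ball with $K$ randomly rotated spikes. A query sees only the ball unless it is unusually well aligned with a spike. ∎

## 7 Other Methods for Demixing

Blanchard & Scott (2014) treat multiclass label noise under joint irreducibility and a condition that limits the noise. Katz-Samuels et al. (2019) allow any mixing matrix of full rank. Their procedure locates faces of the hidden simplex recursively, by computing residues of one distribution with respect to others. Theorem 12 with $r=0$ gives an efficient estimator and a finite-sample bound in this setting.

Ramaswamy et al. (2016) estimate one mixture proportion efficiently and with a rate, by studying the distance $d$ along a line. Lemma 7 adapts their comparison of this distance with its empirical version to $K$ sources.

On a finite space with anchors, polynomial-time algorithms go back to Arora et al. (2012). Mizutani (2014) finds the anchors with an ellipsoid enclosing the data. A continuous space can be binned before such methods are applied (Austern et al., 2025), provided the bins resolve the anchor regions. Another approach first estimates the posterior of the observed label and reads the noise matrix from its extreme values (Patrini et al., 2017). Its accuracy depends on that of the posterior estimate at those extremes.

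Without anchors, Huang et al. (2016) identify topics by maximizing a determinant over what is essentially $\mathcal V^K$. They use alternating linear programs, with no guarantee of reaching the global optimum. Related volume criteria appear in Lin et al. (2015), Li et al. (2021) and Abdolali et al. (2024). Barbarino et al. (2025) prove that the global volume optimizer is robust to noise under the $p$-scattered condition. Lin et al. (2018) use a maximum-volume inscribed ellipsoid, which is a convex problem once the facets of the data hull have been enumerated. Ge & Zou (2015) do obtain a polynomial-time algorithm beyond anchors, under different assumptions on how the data fill certain faces and on the absence of other well-populated faces.

Two of our tools are classical. The update of $M$ is a fixed-step form of the D-optimal design iteration analysed by Khachiyan (1996). Random linear objectives for finding long vectors in a convex body, and lower bounds based on hidden spikes, appear in Brieden et al. (2001). The new step is Lemma 10, which shows that these tools together reach every true vertex although the geometry is unknown.

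## 8 Conclusion

Mutual contamination models can be demixed in polynomial time under joint irreducibility, and under a substantially weaker condition that requires no anchors. With a margin, the error decays at the parametric rate. For methods based on extrapolation queries, the polynomial range ends at $r^2\asymp\log K/K$.

The polynomial in $K$ that our proof gives has a large degree, which we have not tried to reduce. Theorem 14 concerns query access only. It leaves open whether an explicitly given matrix can be factored in polynomial time all the way up to $p=\sqrt{K-1}$.

##References

- M. Abdolali, G. Barbarino, and N. Gillis. Dual simplex volume maximization for simplex-structured matrix factorization. *SIAM J. Imaging Sciences*, 2024.
- S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
- M. Austern, Y. Guo, Z. T. Ke, and T. Liu. Poisson-process topic model for integrating knowledge from pre-trained language models. Preprint, 2025.
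- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- G. Barbarino, N. Gillis, and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. Preprint, 2025.
- G. Blanchard and C. Scott. Decontamination of mutually contaminated models. *AISTATS*, 2014.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. *ICML*, 2015.
- K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Processing*, 2014.
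- K. Huang, X. Fu, and N. D. Sidiropoulos. Anchor-free correlated topic modeling: identifiability and algorithm. *NIPS*, 2016.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
- L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.
- X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
- C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. *IEEE Trans. Geoscience and Remote Sensing*, 2015.
- C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang. Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM J. Imaging Sciences*, 2018.
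- T. Mizutani. Ellipsoidal rounding for nonnegative matrix factorization under noisy separability. *JMLR*, 2014.
- G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.
- H. G. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embedding of distributions. *ICML*, 2016.

---

# Supplementary Material

## A Proofs of Propositions 2, 4 and 6

**Proof of Proposition 2.** If $\alpha\in\mathcal V$, then $\sum_i\alpha_if_i\ge0$ almost everywhere, so $\alpha$ belongs to the dual cone of $\mathcal C_p$.

The cone $\mathcal C_p$ is the intersection of the nonnegative orthant with a circular cone about $\mathbf 1$, whose half-angle has cosine $p/\sqrt K$. The dual of this circular cone is $\{b:\mathbf 1^\top b\ge q\|b\|\}$, where $q=\sqrt{K-p^2}$. The orthant and the circular cone share the interior point $\mathbf 1$, so the dual of their intersection is the sum of their duals.

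Hence $\alpha=a+b$ with $a\ge0$ and $t:=\mathbf 1^\top b\ge q\|b\|$. Since $\mathbf 1^\top\alpha=1$, we have $t\in[0,1]$, $a\in(1-t)\Delta$ and $b\in(t/q)\mathbb B$. Thus $\alpha\in\mathcal S_{1/q}$. ∎

**Proof of Proposition 4.** Because $\mathcal X$ is compact and $k$ is continuous, the embeddings of probability distributions form a compact convex subset of $\mathcal H$. So $d$ is continuous and convex, and the minimum defining it is attained. Injectivity of $\phi$ shows that $d(\alpha)=0$ exactly when $\alpha\in\mathcal V$.

Suppose that the claim fails. Then there are $s>0$ and points $\alpha_m$ with $d(\alpha_m)\to0$ and $\operatorname{dist}(\alpha_m,\mathcal S_r)\ge s$. On the segment from $u$ to $\alpha_m$, choose $\alpha_m'$ at distance exactly $s$ from $\mathcal S_r$. Convexity and $d(u)=0$ give $d(\alpha_m')\le d(\alpha_m)$.

The sequence $\alpha_m'$ is bounded. Any limit point belongs to $\mathcal V$ and is at distance $s$ from $\mathcal S_r$, contradicting $r$-irreducibility. ∎

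**Proof of Proposition 6.** Let $\mathbf 1^\top\alpha=1$ and $d(\alpha)\le t$, and let $Q$ attain $d(\alpha)$. Every $h\in\mathcal W$ satisfies $P_\alpha(h)\ge Q(h)-t\ge-t$. Therefore
$$\alpha'=\frac{\gamma\alpha+tu}{\gamma+t}$$
has $P_{\alpha'}(h)\ge0$ for all $h\in\mathcal W$, and so $\alpha'\in\mathcal S_r\subseteq\mathbb B$. Finally, $\alpha-\alpha'=(t/\gamma)(\alpha'-u)$ and $\|\alpha'-u\|^2=\|\alpha'\|^2-1/K\le1$. ∎

## B Proof of Lemma 7

Put $b=1+\sqrt{2\log(3K/\delta)}$. For $m$ independent draws from a distribution, the error of the empirical embedding has expectation at most $1/\sqrt m$. Changing one draw changes the error by at most $2/m$. By McDiarmid's inequality, the error is at most $b/\sqrt m$, except with probability $\delta/(3K)$.

Generate every sample by first drawing the index of its base distribution. Column $i$ of $\Pi$ is nonnegative and has norm at least $\sigma$, so its sum is at least $\sigma$. By a Chernoff bound, at least $n\sigma/2$ pooled samples come from $P_i$, except with probability $e^{-n\sigma/8}\le\delta/(3K)$. Given the indices, these samples are independent with law $P_i$. Denote their empirical distribution by $\tilde P_i$.

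A union bound over $3K$ events shows that, with probability at least $1-\delta$, for all $i$ and $j$,
$$\|\phi(\hat F_j)-\phi(F_j)\|_{\mathcal H}\le\frac b{\sqrt n},\qquad\|\phi(\tilde P_i)-\phi(P_i)\|_{\mathcal H}\le b\sqrt{\frac2{n\sigma}}\le\varepsilon_n .$$
This event does not involve $g$. Assume that it holds.

Since $\|\lambda^{(i)}\|_1\le\sqrt K/\sigma$,
$$\Big\|\sum_j\lambda^{(i)}_j\phi(\hat F_j)-\phi(\tilde P_i)\Big\|_{\mathcal H}\le2\varepsilon_n .$$
So every $\lambda^{(i)}$ is feasible in (1), which gives the second requirement of Definition 3.

Conversely, any feasible pair $(\lambda,v)$ has $\|\lambda\|_1\le2\sqrt K/\sigma$, and hence
$$\Big\|\phi(F_\lambda)-\sum_av_a\,k(x_a,\cdot)\Big\|_{\mathcal H}\le3\varepsilon_n+2\varepsilon_n.\tag{3}$$
Thus $d(\Pi^\top\lambda)\le5\varepsilon_n$, which gives the first requirement.

It remains to check the accuracy needed. Let $g_0$ be the component of $g$ orthogonal to $\mathbf 1$. Each $\lambda^{(i)}$ stays feasible when it is moved a distance $\varepsilon_n/\sqrt K\le1/\sigma$ along $g_0$. Hence any feasible point whose value is within $\varepsilon_n\|g_0\|/\sqrt K$ of the optimum is an admissible answer. The program is bounded, and $\lambda=u$ with uniform $v$ is strictly feasible, so standard convex solvers reach this accuracy in polynomial time. ∎

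## C Proofs of Lemmas 8, 9 and 10

Here and in the proof of Theorem 11 we work in hidden coordinates and write $A=M^{-1}$. Every point of $S$ has norm at most $1+\xi$. At the start and at the end of every round,
$$\alpha^\top A\alpha\le1+\eta\qquad\text{for all }\alpha\in S.\tag{4}$$

**Proof of Lemma 8.** The matrix $M$ is always a nonnegative combination of the matrices $\alpha\alpha^\top$, $\alpha\in S$, with total weight $K$. This gives the trace bound, and therefore $\det M\le(1+\xi)^{2K}\le2^{2K}$. Initially $\det M\ge\sigma^{2K}$.

An update increases $\log\det M$ by
$$\log(1+\eta\,\alpha^\top A\alpha)-K\log(1+\eta/K)\ \ge\ \log(1+\eta+\eta^2)-\eta\ \ge\ \eta^2/3 ,$$
where the last step uses $\log(1+x)\ge x-x^2/2$. So there are at most $6K\eta^{-2}\log(2/\sigma)$ updates. ∎

**Proof of Lemma 9.** Let $\alpha$ be the answer, and let $\alpha'\in\mathcal S_r$ be within $\xi$ of it. Write $\alpha'=(1-t)e_i+tb$, where $t\in[0,1]$ and $b$ lies in the convex hull of $r\mathbb B$ and the other vertices. By (2) and the hypothesis,
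$$c_i-\xi\|c\|\le\langle c,\alpha'\rangle\le c_i-t\theta\|c\| .$$
Hence $t\le\xi/\theta$, and $\|\alpha-e_i\|\le\xi+2t\le3\xi/\theta$. ∎

**Proof of Lemma 10.** Condition on the past, so that the query is $c\sim\mathcal N(0,A)$. Define
$$\tau=\max_iA_{ii},\qquad\rho=w\sqrt\tau,\qquad Z=\{z:\ \|z\|_\infty\le\rho,\ r\|z\|\le\rho\}.$$
A Gaussian tail bound and Markov's inequality give
$$\Pr(c\notin Z)\le2Ke^{-w^2/2}+Kr^2/w^2\le1/2 .$$
Since $Z$ is symmetric, a change of variables gives, for every $v\in\mathbb R^K$,
$$\Pr(c\in v+Z)=e^{-v^\top Mv/2}\,\mathbb E\big[\cosh(v^\top Mc)\,1\{c\in Z\}\big]\ge\tfrac12e^{-v^\top Mv/2}.\tag{5}$$
It therefore suffices to find $v$ with $v^\top Mv\le90w^2/(1-r)^2$ such that every query in $v+Z$ makes the round productive.

*Case 1: $\tau\ge5$.* Choose $i$ with $A_{ii}=\tau$, and put $v=5wAe_i/\sqrt\tau$. Then $v^\top Mv=25w^2$ and $v_i=5\rho$.

Let $c=v+z$ with $z\in Z$, and let $\alpha$ be the answer. The functional $\langle z,\cdot\rangle$ has absolute value at most $\rho$ on $\mathcal S_r$, and $\|z\|\le\sqrt K\rho$. Hence $|\langle z,\alpha\rangle|\le(1+\xi\sqrt K)\rho\le3\rho/2$. By (2),
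$$\langle v,\alpha\rangle\ge c_i-\langle z,\alpha\rangle\ge4\rho-\tfrac32\rho=\tfrac52w\sqrt\tau .$$
The Cauchy–Schwarz inequality for the inner product defined by $A$ gives $\langle v,\alpha\rangle\le5w\sqrt{\alpha^\top A\alpha}$. Therefore $\alpha^\top A\alpha\ge\tau/4>1+\eta$, and $M$ is updated.

*Case 2: $\tau<5$.* Suppose that $e_j$ is found, and that $\alpha\in S$ is within $\zeta$ of it. By Cauchy–Schwarz and (4),
$$(1-\zeta)^2\le\alpha_j^2\le M_{jj}\,\alpha^\top A\alpha\le(1+\eta)M_{jj}.$$
So $M_{jj}\ge1-2\zeta-\eta$. If $m\ge1$ vertices are missing, Lemma 8 now gives
$$\sum_{e_i\text{ missing}}M_{ii}\le m+K(3\xi+2\zeta+\eta)\le m+6K\eta\le m+1 .$$
Consequently, some missing vertex $e_i$ has $M_{ii}\le2$.

Put $v=\frac{3\rho}{1-r}e_i$. Then $v^\top Mv\le90w^2/(1-r)^2$. For $c=v+z$ with $z\in Z$,
$$c_i\ge\frac{3\rho}{1-r}-\rho,\qquad\max_{j\ne i}c_j\le\rho,\qquad r\|c\|\le\frac{3r\rho}{1-r}+\rho,\qquad\|c\|\le\frac{4\sqrt K\rho}{1-r}.$$
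Thus $c_i$ exceeds both $\max_{j\ne i}c_j$ and $r\|c\|$ by at least $\rho$. Lemma 9 applies with $\theta=(1-r)/(4\sqrt K)$. The answer is within $\zeta$ of $e_i$, so this vertex becomes found. ∎

## D Proofs of Theorems 11 and 12

**Proof of Theorem 11.**

*All vertices are found.* Call a round successful if it is productive, or if no vertex is missing when it starts. By Lemma 10, the number of successful rounds stochastically dominates a binomial variable with mean $Np_0\ge8(U+K+\log(1/\delta))$. By a Chernoff bound, it exceeds $U+K$ with probability at least $1-\delta$. At most $U+K$ rounds are productive, so on this event all vertices are found. Assume this from now on, and let $M$ be the final matrix.

*The final geometry is nearly Euclidean.* Let column $i$ of the matrix $G$ be a point of $S$ within $\zeta$ of $e_i$. Then $\|G-I\|_{\mathrm{op}}\le\sqrt K\zeta\le\eta$, and (4) gives
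$$(1-\eta)^2\operatorname{tr}A\le\operatorname{tr}(G^\top AG)\le K(1+\eta).$$
Hence $\operatorname{tr}A\le K(1+4\eta)$. Lemma 8 gives $\operatorname{tr}M\le K(1+3\eta)$. The eigenvalues $a_1,\dots,a_K$ of $A$ therefore satisfy
$$\sum_l\frac{(a_l-1)^2}{a_l}=\operatorname{tr}A+\operatorname{tr}M-2K\le7K\eta=\frac{\kappa^2}2 .$$
This forces $a_l\le2$ for every $l$, and then $|a_l-1|\le\kappa$. Thus $\|A-I\|_{\mathrm{op}}\le\kappa$.

*Step 3 selects one point per vertex.* Every column of $G$ passes the length test, because $(1-\kappa)(1-\zeta)^2\ge1-3\kappa$.

Conversely, let $\alpha\in S$ pass the test. Then $\|\alpha\|^2\ge(1-3\kappa)/(1+\kappa)$, so $\|\alpha\|\ge1-4\kappa$. Choose a point $(1-t)y+tb$ within $\xi$ of $\alpha$, where $y\in\Delta$, $\|b\|\le r$ and $t\in[0,1]$. Then
$$1-5\kappa\le(1-t)\|y\|+tr .$$
Since $\|y\|\le1$, we get $t\le5\kappa/(1-r)$. Since $r<1-5\kappa$, we also get $\|y\|\ge1-5\kappa$. The largest coordinate of $y$ therefore satisfies $y_i\ge\|y\|^2\ge1-10\kappa$, and $\|y-e_i\|\le20\kappa$. Altogether,
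$$\|\alpha-e_i\|\le\xi+2t+20\kappa\le\frac{31\kappa}{1-r}<0.21.\tag{6}$$

By (6), two passing points near the same vertex are at $A$-distance less than $1/2$. Two passing points near different vertices are at $A$-distance more than $1/2$. So $R$ contains exactly one point near each vertex.

*Step 4 attains the stated accuracy.* Let $\alpha\in R$ be the point near $e_i$. Its query is $c=A\alpha$, and
$$\|c-e_i\|\le2\kappa+\frac{31\kappa}{1-r}\le\frac{1-r}4 .$$
The gap in Lemma 9 is therefore at least $(1-r)/2$, while $\|c\|\le5/4$. Applying that lemma with $\theta=2(1-r)/5$ gives an error of at most $8\xi/(1-r)$.

Finally, $w^2\le2\log(8K)+4Kr^2$, which gives the bound on $N$ for $r\le1/2$. The remaining work is polynomial in $N$, $U$ and $K$. ∎

**Proof of Theorem 12.** Let $\hat\Lambda$ be the matrix with rows $\hat\lambda_i$. By Lemma 7 and Theorem 11, with probability at least $1-2\delta$ we have $\hat\Lambda\Pi=I+E$ after relabelling, where every row of $E$ has norm at most $\varepsilon$. Since $\|E\|_{\mathrm{op}}\le\sqrt K\varepsilon\le1/2$, the matrix $\hat\Lambda$ is invertible, and
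$$\hat\Pi-\Pi=-\Pi E(I+E)^{-1}.$$
Each row of $\Pi E$ is a convex combination of rows of $E$, and $\|(I+E)^{-1}\|_{\mathrm{op}}\le2$. This proves the first bound.

Next, $F_{\hat\lambda_i}-P_i=\sum_lE_{il}P_l$, with $\sum_l|E_{il}|\le\sqrt K\varepsilon$. This proves the second bound, and together with (3) it proves the third. Consistency follows from Proposition 4 by taking $\delta=1/n$. The rate follows from Proposition 6. ∎

## E Proof of Corollary 13

**(a)** Regard the rows of $H$ as the base distributions. They are $r$-irreducible with $r=(K-p^2)^{-1/2}\le1/2$ by Proposition 2. The cone $\mathcal C_p$ has nonempty interior, so $H$ and $Y$ have rank $K$.

Choose $K$ linearly independent rows of $Y$ and normalize them to sum to one. They form a matrix $F=\Pi H$, where $\Pi$ is row-stochastic. Since $\|H\|_{\mathrm{op}}\le\sqrt K$, we may take $\sigma=\sigma_{\min}(F)/\sqrt K$. Then $\log(1/\sigma)$ is polynomial in the size of $Y$.

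The linear program
$$\max\{\langle g,\lambda\rangle:\ \mathbf 1^\top\lambda=1,\ F^\top\lambda\ge0\}$$
is a $0$-accurate oracle. Theorem 11 therefore recovers the rows of $H$ exactly, and $W$ follows from the linear system $Y=WH$.

**(b)** We reduce to (a) by adding a column that nearly equalizes the row sums of $H$. Let $\mathcal G\subseteq\Delta$ be the convex hull of the $m$ columns of $H$. It contains every $z\in\Delta$ with $\|z\|\le1/p$.

For $z$ uniform on $\Delta$, we have $\mathbb E\|z\|^2=2/(K+1)$ and $\operatorname{Var}z_i\le K^{-2}$. By Markov's inequality, $\beta:=\Pr(z\in\mathcal G)\ge7/8$. By Cauchy–Schwarz,
$$\Big|\mathbb E[z_i\mid z\in\mathcal G]-\frac1K\Big|\le\frac1K\sqrt{\frac{1-\beta}\beta}<\frac{0.38}K .$$

The convex hull of the columns of $Y$ is the injective linear image $W\mathcal G$, and membership in it can be decided by linear programming. A convex body given in this way can be sampled in polynomial time to within any inverse-polynomial total variation distance of uniform (Dyer et al., 1991). Average polynomially many such samples. By Hoeffding's inequality, with high probability the result is a vector $W\hat z$ with $\hat z\in\mathcal G$ and $0.6/K\le\hat z_i\le1.4/K$ for all $i$.

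Append $10mK\,W\hat z$ to $Y$ as a new column. This appends $10mK\hat z$ to $H$, leaves the cone of $H$ unchanged, and puts every row sum of $H$ in $[6m,15m]$. Let $D$ be the diagonal matrix of these row sums.

If $z\in\mathcal C_{2.5p}$, then $Dz\in\mathcal C_p$. Hence the cone of the row-normalized matrix $D^{-1}H$ contains $\mathcal C_{2.5p}$. Since $(2.5p)^2<0.4K$ and $K\ge16$, part (a) recovers this matrix in polynomial time. The row scalings are then determined uniquely by the requirement that the original columns of $H$ sum to one. ∎

## F Proof of Theorem 14

*The base distributions.* Let $E=\mathbf 1^\perp$ and $\bar r=\sqrt{r^2-1/K}$, and define
$$\mathcal V^*=\operatorname{conv}\big(\Delta\cup(u+\bar r(\mathbb B\cap E))\big)\subseteq\mathcal S_r,$$
$$\mathcal X=\{x\in E:\ 1+\langle\alpha,x\rangle\ge0\text{ for all }\alpha\in\mathcal V^*\}.$$
The set $\mathcal X$ is a compact convex body in $E$ and is invariant under permutations of the coordinates. Its uniform distribution therefore has mean zero.

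Let $P_i$ have density $1+x_i$ with respect to this uniform distribution. For $\mathbf 1^\top\alpha=1$, the density of $P_\alpha$ is $1+\langle\alpha,x\rangle$. The bipolar theorem gives $\mathcal V=\mathcal V^*$, so the $P_i$ are $r$-irreducible.

*The mixing matrix.* Let $O$ be a uniformly random orthogonal transformation of $E$, extended by $O\mathbf 1=0$, and put
$$\Pi=\frac1K(\mathbf 1\mathbf 1^\top+O).$$
The entries of $O$ are at least $-1$, so $\Pi$ is row-stochastic. Its singular values are $1$ and $1/K$. In observed coordinates, the valid set is
$$u+K\operatorname{conv}\big(\{O(e_i-u)\}_{i\le K}\cup\bar r(\mathbb B\cap E)\big).$$

*The queries.* Only the projection of a query onto $E$ matters. If this projection is zero, let the oracle answer $u$. Otherwise we may assume that $g$ is a unit vector in $E$. The oracle can then answer $u+K\bar rg$, which does not depend on $O$, unless
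$$\max_i\langle g,O(e_i-u)\rangle>\bar r .$$

A cap $\{\langle\cdot,g\rangle\ge t\}$ on the unit sphere of $E$ has measure at most $e^{-(K-1)t^2/2}$ (Ball, 1997). So, for a fixed query, the exceptional event has probability at most
$$q:=Ke^{-(K-1)\bar r^2/2}\le2Ke^{-Kr^2/2}.$$

Suppose that the algorithm makes at most $T$ queries, and fix its internal randomness. Run it with the answers above that do not depend on $O$. This fixes its queries and its output $\hat\lambda$. The real execution agrees with this one except with probability at most $Tq$.

Let $\ell$ be the projection of this fixed $\hat\lambda$ onto $E$. If $\|\Pi^\top\hat\lambda-e_i\|\le1/4$, then $O^\top\ell/K$ is within $1/4$ of $e_i-u$. As $K\ge5$, we have $\|e_i-u\|^2\ge4/5$. Hence $\ell\ne0$, and the cosine of the angle between $\ell$ and $O(e_i-u)$ exceeds $1/2\ge\bar r$. By the same cap bound, this happens for some $i$ with probability at most $q$.

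The success probability is therefore at most $(T+1)q$. If it is at least $1/2$, then $T+1\ge e^{Kr^2/2}/(4K)$. ∎

## G More Sources than Base Distributions

Suppose that there are $L\ge K$ sources, and that their $L\times K$ mixing matrix $\Pi_0$ has least singular value at least $\sigma$. Draw $a_1,\dots,a_K$ independently and uniformly from $[0,1]^L$. Form $K$ new sources by mixing the original ones with weights $a_j/\|a_j\|_1$. These can be sampled using samples from the original sources.

Fix $j$ and condition on the other $a_l$. Choose a unit vector $z$ orthogonal to $\Pi_0^\top a_l$ for all $l\ne j$. Some entry of $\Pi_0z$ has absolute value at least $\sigma/\sqrt L$, so
$$\Pr\big(|\langle a_j,\Pi_0z\rangle|\le t\big)\le2t\sqrt L/\sigma .$$

Take $t=\delta\sigma/(2K\sqrt L)$. With probability at least $1-\delta$, each vector $\Pi_0^\top a_j$ is at distance at least $t$ from the span of the others. The matrix with these rows then has an inverse whose columns have norm at most $1/t$. Its least singular value is thus at least $t/\sqrt K$.

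Normalization divides each row by at most $L$. The new square mixing matrix therefore has least singular value at least $\delta\sigma/(2(KL)^{3/2})$, and Theorem 12 applies with this value in place of $\sigma$. ∎
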